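\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf ADAPTIVE OPTIMAL ENERGY MEASUREMENT OF A BOUNDED SIGNAL\\
by sequential sampling, at a rate independent of the dimension}

\vspace{4mm}
{\sc Abstract.}
\end{center}

We find the minimax rate for estimating the energy of order $r>0$ of a bounded signal of Sobolev smoothness $s>r$, $s\ne 2r$, from $n$ noisy values at points selected by the observer. For $s<2r$ the root mean square error has exact order $(\log n/n)^{1-r/s}$ if the points are selected sequentially, and $(\log^2 n/n)^{1-r/s}$ if they are drawn at random in advance. For $s>2r$ it has order $n^{-1/2}$. In dimension $d$, every fixed design is slower by a power of $n$ when $s<2r+d/4$.

One sequential design attains the optimal order for all such $r$ and all $s$ in a prescribed compact range. Thus the logarithmic price of adaptation, known for quadratic functionals under passive observation, disappears.

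The upper bounds hold for the expansion generated by any symmetric Markov semigroup, for instance in Jacobi polynomials. They require known bounds for the signal and for the noise variance. The lower bounds are proved for Gaussian noise and for generators that are elliptic on some open set.

\section{Introduction. Statement of problem}

We start from the observation model. An unknown signal $f$ on a set $X$, for instance a cardiogram on $X=[-1,1]$, is measured $n$ times:
$$
\xi(i)=f(x(i))+\sigma\,\epsilon(i),\qquad i=1,\ldots,n. \eqno(0)
$$
The errors $\epsilon(i)$ are independent and identically distributed, with mean zero, variance one and an otherwise unknown law. Upper bounds for $\sup|f|$ and $\sigma$ are known, and we choose units so that $\sup|f|\le1$ and $\sigma\le1$. The observer selects the points $x(i)$ and may return to a point.

The quantity of interest is the {\it energy of order} $r>0$,
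$$
W_r(f)=\sum_k\lambda_k^r\,c^2(k),
$$
where $c(k)$ are the coefficients of $f$ in the eigenfunctions of an operator of Laplace type with eigenvalues $\lambda_k$. For the trigonometric system and integer $r$ this is $\int (f^{(r)})^2$. Ostrovsky and Sirota \cite{OS} considered such energies for Jacobi expansions, with a weight unbounded at the end points. They worked on the equidistant grid and sought an estimator that is optimal in order when the smoothness $s$ of the signal is unknown.

{\bf We ask how precisely the energy can be measured when the design is optimized together with the estimator, and whether this precision can be reached without knowing $s$.}

\vspace{2mm}
For passive observation two facts are classical. First, in dimension one the error has order $n^{-4(s-r)/(4s+1)}$ when $s<2r+1/4$; see \cite{BR,DN,Fan}. In dimension $d$ the threshold is $2r+d/4$ \cite{BM}. Second, below the threshold an unknown $s$ costs a logarithmic factor \cite{EL,CL,Kl}. Theorem 4 of \cite{OS} states a bound without this factor for signals with regularly varying coefficient tails. We do not use it, and we assume only an upper bound on the tails.

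The choice of design for functionals was studied in \cite{Kh,PK} in the $n^{-1/2}$ regime, where it affects the constant. Sequential design does not improve the rate for recovering $f$ itself on a H\"older class \cite{CWN}, but it does for locating the minimum of a strongly convex function \cite{PT}. Closest to our method is the work on populations of noisy ``arms''. The paper \cite{WB} treats their mean, quantiles, trimmed mean and maximum, and \cite{MTN,JHR} treat the search for a rare atypical arm. We know of no published determination of the optimal rate for the energy on Sobolev classes under a free design.

For Gaussian noise and an operator that is elliptic on a $d$-dimensional open set, we obtain the following root mean square errors.
\begin{center}
\begin{tabular}{l|c|c}
design & $r<s<2r$ & $s>2r$\\ \hline
fixed (lower bound) & $n^{-4(s-r)/(4s+d)}$ & $\max\{n^{-4(s-r)/(4s+d)},\,n^{-1/2}\}$\\
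randomized (exact order) & $(\log^2n/n)^{1-r/s}$ & $n^{-1/2}$\\
sequential (exact order) & $(\log n/n)^{1-r/s}$ & $n^{-1/2}$
\end{tabular}
\end{center}
The last line is attained when only a compact range for $s$ is known. At $s=2r$ our bounds differ by a power of $\log n$.

\section{Notations and definitions}

{\bf 1. Expansions.} Let $(X,\mu)$ be a standard Borel probability space, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Let $P_t(x,dy)$, $t\ge0$, be Markov kernels, measurable in $(t,x)$, with $P_0(x,\cdot)=\delta_x$. We assume that they form a strongly continuous self-adjoint semigroup $P_t=e^{-tA}$ on $L_2(\mu)$, where $A\ge0$. See \cite{BGL} for this notion and for the examples below.

The Jacobi example is $X=[-1,1]$, with $\mu(dx)$ proportional to $\gamma(x)dx$ and
$$
\gamma(x)=(1-x)^\alpha(1+x)^\beta,\quad \alpha,\beta>-1,\qquad
Au=-\gamma^{-1}\big((1-x^2)\gamma u'\big)'.
$$
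The eigenfunctions are the Jacobi polynomials, and $\lambda_k=k(k+\alpha+\beta+1)$.

For the lower bounds only, we need the following condition.

\vspace{2mm}
\noindent{\bf (E)} {\it Some part $D$ of $X$ is identified with an open cube in ${\mathbb R}^d$, on which $\mu$ has a smooth positive density $p$. Every $u\in C_c^\infty(D)$ lies in the domain of $A$, and $Au=-p^{-1}{\rm div}(p\,{\bf a}\nabla u)$, where ${\bf a}(x)$ is a smooth positive definite matrix.}
\vspace{2mm}

Functions on $D$ are extended by zero. Condition (E) holds in the Jacobi example, for the Laplacian on a torus or a closed Riemannian manifold, and for the Ornstein--Uhlenbeck operator on ${\mathbb R}^d$.

\vspace{3mm}
{\bf 2. Energy and classes of signals.} Let $\nu_f$ be the spectral measure of $f$ with respect to $A$. For a discrete spectrum it puts mass $c^2(k)$ at $\lambda_k$. Put
$$
W_r(f)=\int\lambda^r\,\nu_f(d\lambda),\qquad W_0(f)=\|f\|^2,\qquad
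\rho_f(\lambda)=\nu_f((\lambda,\infty)).
$$
We use the Sobolev class and the larger class defined by tails:
$$
{\cal S}_s(L)=\{f:\ \sup|f|\le1,\ W_s(f)\le L^2\},
$$
$$
{\cal N}_s(L)=\{f:\ \sup|f|\le1,\ \rho_f(\lambda)\le L^2\lambda^{-s}\ \mbox{ for all }\lambda>0\}.
$$
In the Jacobi example the tail condition means $\sum_{k>N}c^2(k)=O(N^{-2s})$. Under (E) we also put ${\cal S}^0_s(L)={\cal S}_s(L)\cap C_c^\infty(D)$. Upper bounds are proved on the largest of these three classes and lower bounds on the smallest.

\vspace{3mm}
{\bf 3. Designs and risk.} The observer has a source of randomness independent of the noise. A design is
\begin{itemize}
\item {\it sequential} if $x(i)$ is a function of this source and of $\xi(1),\ldots,\xi(i-1)$;
\item {\it randomized} if all the points are functions of the source alone (they need not be independent);
\item {\it fixed} if the points are not random.
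\end{itemize}
For a class ${\cal F}$ we put
$$
R_n^{\rm seq}({\cal F})=\inf\ \sup_{f\in{\cal F}}\big[\E(\hat W-W_r(f))^2\big]^{1/2},
$$
the infimum being over sequential designs with at most $n$ points and over all estimators $\hat W$. The risks $R_n^{\rm rand}$ and $R_n^{\rm fix}$ are defined in the same way.

\vspace{3mm}
{\bf 4. Readings.} Fix an integer $m\ge1$. For $t>0$ define
$$
g_t(x)=2^{-m}\sum_{\kappa=0}^m(-1)^\kappa{m\choose\kappa}P_{\kappa t}f(x),\qquad G(t)=\|g_t\|^2.
$$
Then $|g_t|\le1$, and $g_t$ is obtained from $f$ by the spectral multiplier $((1-e^{-t\lambda})/2)^m$. Three facts follow.

First, for $0<r<2m$, Fubini's theorem gives the standard representation
$$
W_r(f)=c_r\int_0^\infty G(t)\,t^{-r-1}dt,\qquad
c_r^{-1}=\int_0^\infty\Big(\frac{1-e^{-u}}2\Big)^{2m}u^{-r-1}du. \eqno(1)
$$
Second, the multiplier is nonnegative and increases with $t$. Since $(u-u')^2\le u^2-u'^2$ for $0\le u'\le u$, we get
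$$
\|g_t-g_{t'}\|^2\le G(t)-G(t'),\qquad t'\le t. \eqno(2)
$$
In particular, $G$ is nondecreasing. Third, if $f\in{\cal N}_s(L)$ and $s\le m$, then
$$
G(t)\le\int\min(1,t\lambda)^{2m}\nu_f(d\lambda)
=2m\,t^{2m}\int_0^{1/t}\lambda^{2m-1}\rho_f(\lambda)\,d\lambda\le2L^2t^s. \eqno(3)
$$

We call a pair $z=(t,x)$ a {\it label} and write $g(z)=g_t(x)$. To take a {\it reading} of $z$, draw $\kappa$ from the binomial law with parameters $(m,1/2)$, draw $y$ from $P_{\kappa t}(x,\cdot)$, observe the signal at $y$, and multiply the result by $(-1)^\kappa$. A reading costs one observation. Repeated readings of $z$ are independent and identically distributed, with mean $g(z)$ and variance at most $2$.

We use the median of means \cite{NY}. The median of $\lceil8\log(1/\delta)\rceil$ averages of $\lceil 8/u^2\rceil$ readings each is within $u$ of $g(z)$ with probability at least $1-\delta$, by the inequalities of Chebyshev and Hoeffding. We call it a {\it $(u,\delta)$-estimate}.

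The letters $C,c$ denote positive constants. They are absolute in Lemmas 1--3. In the other upper bounds they depend only on $r,s,m,L$. In the lower bounds they may also depend on $\sigma$ and on the data in (E).

\section{Adaptive energy estimation: the design}

By (1), we have to measure the mean square $G(t)$ of a function $g_t$ that is small in $L_2$. This function may be small everywhere, or it may consist of rare spikes of unknown height. Items 1--3 construct an instrument that is equally sensitive to all heights. Item 4 decides how small the values of $t$ should be.

Early rejection of unpromising locations is the idea of distilled sensing \cite{HCN} and of the searches in \cite{MTN,JHR}. Drawing the precision at random and reweighting is taken from randomized multilevel Monte Carlo \cite{RG}; see also \cite{GH} for adaptive inner sample sizes.

\vspace{3mm}
{\bf 1. The threshold test $T(a,H)$.} Let $0<a\le1$, let $H\ge1$ be an integer, and put $I=\lceil\log_{16}H\rceil$. The test is applied to a label and has at most $I+1$ rounds. Put
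$$
(u_i,\delta_i)=(2^{-i}a/8,\ 16^{-i-1})\ \ (1\le i\le I),\qquad
(u_{I+1},\delta_{I+1})=(a/8,\ 16^{-H-1}),
$$
$$
b_i=a-2(u_1+\ldots+u_{i-1})-u_i .
$$
In round $i$ compute a $(u_i,\delta_i)$-estimate $\hat g_i$ from new readings. If $|\hat g_i|<b_i$, stop and answer ``no''. If this happens in no round, answer ``yes''.

\vspace{3mm}
{\bf 2. A probe of depth $H$.} Draw a label $z$ from a given law. Independently draw $\Lambda\in\{0,\ldots,H\}$ with $\Pb(\Lambda\ge l)=4^{-l}$ for $0\le l\le H$. Apply the tests $T(2^{-l},H)$ to $z$ for $l=0,1,\ldots,\min(\Lambda,H-1)$, stopping at the first ``yes''.

For the analysis, imagine that all the tests $l=0,\ldots,H-1$ are carried out. Let $\ell$ be the index of the first ``yes'', and put $\ell=H$ if there is none. The event $\{\ell\le\Lambda\}$ is called a {\it hit}. The observer sees whether a hit has occurred, and in that case knows $\ell$.

The {\it value} of the probe is $U=0$ if there is no hit. After a hit it is
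$$
U=4^{\ell}\,\bar Y\,\bar Y',
$$
where $\bar Y$ and $\bar Y'$ are two averages of $4^\ell$ new readings of $z$ each. By Lemma 2 below, a probe together with its value costs on average at most $C_1H$ observations, where $C_1$ is an absolute constant.

\vspace{3mm}
{\bf 3. The meter with integer parameters $H,M\ge1$.} For $i=0,\ldots,\lfloor\log_2M\rfloor$, run a series of $\lfloor M2^{-i}\rfloor$ independent probes of depth $H$ and compute their values. Abort series $i$ if it needs more than $4C_1H\lfloor M2^{-i}\rfloor$ observations. The meter therefore never uses more than $8C_1HM$ observations.

Let $v$ be a bounded function of the label. We estimate $e=\E[v(z)g^2(z)]$ by the average $\hat e$ of $v(z)U$ over the first series that was not aborted. If all series were aborted, put $\hat e=0$. The sampling does not depend on $v$.

\vspace{3mm}
{\bf 4. Choice of the cut-off.} Let $K$ be the largest integer with $K4^K\le n$, and put
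$$
\eta=4^{-K},\qquad \bar J=2mK. \qquad\mbox{Then}\quad
K/n\le\eta\le C\log n/n. \eqno(4)
$$
We call $t=2^{-j}$ the {\it level} $j$. A {\it search} starts with $J=0$ and repeats the following step while $J<\bar J$.

\begin{quote}
Make a probe of depth $K$ with label $(2^{-J},x)$, where $x$ is drawn from $\mu$. If there is a hit, keep this $x$ and scan the levels from fine to coarse. That is, apply $T(2^{-\ell-2},m^2K)$ to $(2^{-i},x)$ for $i=\bar J-1,\bar J-2,\ldots,J$, stopping at the first ``yes''. If a ``yes'' occurs at level $i$, replace $J$ by $i+1$.
\end{quote}

The search also ends after $4^K$ steps, or when it needs more than $n/6$ observations. An unfinished step is discarded. We run three independent searches and let $\hat J$ be the largest of the three final values of $J$.

\vspace{3mm}
{\bf 5. The estimator.} Let $I_0=(1,\infty)$ carry the probability density $p_0(t)=1/(t(1+\log t)^2)$. For $j\ge1$ let $I_j=(2^{-j},2^{1-j}]$ carry the uniform density $p_j$. For $0\le j\le\hat J$ put
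$$
H_j=m(j+1),\qquad \omega_j=\min(j+1,\ \hat J-j+1),\qquad
M_j=\Big\lfloor\frac{n}{64\,C_1H_j\,\omega_j^2}\Big\rfloor. \eqno(5)
$$
We take $n\ge n_0(m)$ so large that always $M_j\ge1$. Run the meter with parameters $H_j,M_j$ on labels $(t,x)$, where $t$ has density $p_j$ and $x$ is drawn independently from $\mu$. Let $\hat e_j$ be its output for the weight $v_j(t)=t^{-r-1}/p_j(t)$, and define
$$
\hat W_r=c_r\sum_{j=0}^{\hat J}\hat e_j. \eqno(6)
$$
Since $\sum_j\omega_j^{-2}<4$, the meters use at most $n/2$ observations. So do the three searches together. {\it The design depends only on $n$, $m$ and the semigroup. It does not depend on $r$, $s$ or $L$.}

\section{Main result}

{\bf Theorem 1.} {\it Let $m\ge1$ and $n\ge n_0(m)$. Consider any semigroup as in Section 2 and any noise law as in (0), with $\sigma\le1$. For all $s\in[1/m,m]$, $r\in(0,s)$ and $L>0$, the estimator (6) satisfies
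$$
\sup_{f\in{\cal N}_s(L)}\big[\E(\hat W_r-W_r(f))^2\big]^{1/2}\le C\cdot
\begin{cases}
(\log n/n)^{1-r/s}, & s<2r,\\
(\log n)^{5/2}\,n^{-1/2}, & s=2r,\\
n^{-1/2}, & s>2r.
\end{cases}
$$
The constant $C=C(r,s,m,L)$ does not depend on the space, the semigroup or the noise law.}

\vspace{3mm}
No sequential design does better for $s\ne2r$, even if $s$ is known.

\vspace{3mm}
{\bf Theorem 2.} {\it Assume (E), and let the noise be Gaussian with $0<\sigma\le1$. For all $0<r<s$, $L>0$ and all large $n$,}
$$
R_n^{\rm seq}({\cal S}_s^0(L))\ge c\,\max\big\{(\log n/n)^{1-r/s},\ n^{-1/2}\big\}.
$$

\vspace{2mm}
{\bf Corollary.} {\it Under the assumptions of Theorem 2, let $s\ne2r$, and let ${\cal F}$ be ${\cal S}_s(L)$ or ${\cal N}_s(L)$. Then
$$
R_n^{\rm seq}({\cal F})\asymp\max\big\{(\log n/n)^{1-r/s},\ n^{-1/2}\big\}.
$$
The single design of Section 3 attains this order for all $L>0$ and all such pairs $(r,s)$ with $s\in[1/m,m]$.}

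\vspace{3mm}
In the notation of \cite{OS} we have $\theta=2r$ and $\Delta=s-r$. For $\Delta<\theta/2$, the mean square error $n^{-4\Delta/(2\Delta+\theta+1/2)}$ stated there is replaced by $(\log n/n)^{4\Delta/(2\Delta+\theta)}$.

Informally, adaptation is free for the following reason. Even an observer who knows $s$ must look for spikes of about $\log n$ different heights. An observer who does not know $s$ must also locate the cut-off among about $\log n$ levels, and make false alarms polynomially rare. With feedback these three logarithmic costs are added rather than multiplied.

\section{Energy estimation without feedback}

When $s<2r$, feedback is worth exactly one logarithm in the sample size.

\vspace{3mm}
{\bf Theorem 3.} {\it Under the assumptions of Theorem 2, let $s\ne2r$, and let ${\cal F}$ be any of ${\cal S}^0_s(L)$, ${\cal S}_s(L)$, ${\cal N}_s(L)$. Then
$$
R_n^{\rm rand}({\cal F})\asymp\max\big\{(\log^2 n/n)^{1-r/s},\ n^{-1/2}\big\}.
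$$
The upper bound uses a design that depends on $s$. It needs neither (E) nor Gaussian noise.}

\vspace{3mm}
The next statement is the classical lower bound of \cite{BR,BM}, written for an arbitrary fixed design. We include it to show that no fixed placement of the points gives the gain.

\vspace{3mm}
{\bf Proposition 4.} {\it Under the assumptions of Theorem 2, for all large $n$,}
$$
R_n^{\rm fix}({\cal S}_s^0(L))\ge c\,n^{-4(s-r)/(4s+d)}.
$$

\section{Proofs}

{\bf 1. The test, the probe and the meter.}

\vspace{2mm}
{\bf Lemma 1.} {\it Let $\pi$ be the probability that $T(a,H)$ answers ``yes'' on a label whose readings have mean $g$.

(a) If $|g|\ge a$, then $\pi\ge63/64$. If $|g|<a/2$, then $\pi\le16^{-H}$.

(b) The test always uses at most $CHa^{-2}$ readings. For every $g$, it uses on average at most $Ca^{-2}(1+H\pi)$ readings.}

\vspace{2mm}
{\bf Proof.} Imagine that all rounds are carried out, and call round $i$ accurate if $|\hat g_i-g|\le u_i$. Since $H\ge I+1$, we have $\delta_i\le16^{-i-1}$ for all $i\le I+1$. Hence all rounds are accurate with probability at least $1-1/240$.

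If $|g|\ge a$, an accurate round gives $|\hat g_i|\ge a-u_i\ge b_i$. Next, $\sum_i u_i\le a/4$, so $b_{I+1}-u_{I+1}\ge a/2$. Thus for $|g|<a/2$ a ``yes'' requires the last round to be inaccurate. This proves (a).

For $i\le I$, the first $i$ rounds cost at most $Ci4^ia^{-2}$ readings. Since $4^I\le4\sqrt H$, the whole test costs at most $CHa^{-2}$. The first round always costs at most $Ca^{-2}$.

We have $b_{i-1}-b_i=u_{i-1}+u_i$. So the test can stop with ``no'' in a round $i\ge2$ only if round $i-1$ or round $i$ is inaccurate. This has probability at most $2\cdot16^{-i}$. The mean cost is therefore at most
$$
Ca^{-2}\Big(1+\sum_{i=2}^Ii\,4^i16^{-i}+H16^{-I-1}+H\pi\Big)\le Ca^{-2}(1+H\pi).\qquad\Box
$$

\vspace{2mm}
{\bf Lemma 2.} {\it Consider a probe of depth $H$, conditionally on its label $z$, and write $g=g(z)$.

(a) $\E[4^\ell 1_{\rm hit}]=1$. The mean cost, including the computation of $U$, is at most $C_1H$.

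(b) If $|g|\ge2^{-H}$, then with probability at least $g^2/8$ there is a hit with $2^{-\ell}\le2|g|$.

(c) $\E U=g^2$ and $\E U^2\le C(g^2+4^{-H})$.}

\vspace{2mm}
{\bf Proof.} Put $\pi_l=\Pb(\ell=l)$. Since $\Lambda$ and $\ell$ are independent,
$$
\Pb({\rm hit},\ \ell=l)=4^{-l}\pi_l,\qquad\sum_{l=0}^H\pi_l=1. \eqno(7)
$$
This gives $\E[4^\ell1_{\rm hit}]=1$ and $\E U=g^2$.

Test number $l<H$ is carried out with probability $4^{-l}\Pb(\ell\ge l)$. Its probability of ``yes'', multiplied by $\Pb(\ell\ge l)$, equals $\pi_l$. By Lemma 1(b), its contribution to the mean cost is at most $C(1+H\pi_l)$. The sum over $l$ is at most $CH$. The averages $\bar Y,\bar Y'$ cost $2\,\E[4^\ell1_{\rm hit}]=2$ in the mean. This proves (a).

Let $l_0$ be the least $l\in\{0,\ldots,H\}$ with $2^{-l}\le|g|$, and put $l_0=H$ if there is none. Then
$$
g^2/4\le4^{-l_0}\le g^2+4^{-H}.
$$
For $l\le l_0-2$ we have $|g|<2^{-l}/2$. Lemma 1(a) therefore gives
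$$
\pi_l\le16^{-H}\quad(l\le l_0-2),\qquad\quad
\Pb(\ell\ge l)\le64^{-(l-l_0)}\quad(l\ge l_0). \eqno(8)
$$
Hence $\Pb(\ell\in\{l_0-1,l_0\})\ge1-H16^{-H}-1/64\ge1/2$. By (7), a hit with such an $\ell$ has probability at least $4^{-l_0}/2\ge g^2/8$. If $|g|\ge2^{-H}$, then $2^{-l_0}\le|g|$, so such an $\ell$ satisfies $2^{-\ell}\le2|g|$. This proves (b).

Finally, by (7) and (8),
$$
\E U^2\le\sum_l4^l\pi_l\,(g^2+2\cdot4^{-l})^2
\le C16^{-H}+C\sum_{l\ge l_0-1}4^l\,64^{-(l-l_0)}\,16^{-l_0}
\le C(16^{-H}+4^{-l_0}).
$$
This proves (c). $\Box$

\vspace{2mm}
{\bf Lemma 3.} {\it The meter with parameters $H,M$ satisfies}
$$
\E(\hat e-e)^2\le C\,\sup|v|^2\ \frac{\E g^2(z)+4^{-H}}{M}.
$$

{\bf Proof.} We may assume $\sup|v|=1$. Put $V=\E g^2(z)+4^{-H}$. Let $\hat e^{(i)}$ be the average that series $i$ would give if it were run to the end. By Lemma 2(c), $\E(\hat e^{(i)}-e)^2\le C2^iV/M$.

The series are independent. By Lemma 2(a) and Markov's inequality, each is aborted with probability at most $1/4$. So all of them are aborted with probability at most $M^{-2}$. Since $e^2\le\E g^2(z)\le V$,
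$$
\E(\hat e-e)^2\le\sum_i4^{-i}\,\E(\hat e^{(i)}-e)^2+M^{-2}e^2\le CV/M.\qquad\Box
$$

\vspace{3mm}
{\bf 2. The cut-off.} Write $g_{[j]}=g_{2^{-j}}$. Put $G_j=G(2^{-j})$ for $j<\bar J$, and put $G_{\bar J}=0$. By (2), the sequence $G_j$ is nonincreasing.

\vspace{2mm}
{\bf Lemma 4.} {\it (a) For every $f$ with $\sup|f|\le1$, we have $\E\,G_{\hat J}^2\le C\eta^2$.

(b) If $f\in{\cal N}_s(L)$ and $s\le m$, then $\Pb(\hat J>j)\le C\,2^{-sj}/\eta$ for all $j\ge0$.}

\vspace{2mm}
{\bf Proof.} {\it Cost of a step.} Condition on $x$ and on a hit with a given $\ell$. The scan contains at most $\bar J$ tests. The events ``the first yes occurs at level $i$'' are disjoint, so their probabilities have sum at most one. By Lemma 1(b), the mean cost of the scan is at most $C4^\ell(\bar J+m^2K)$. By Lemma 2(a), the mean cost of a whole step, given the past, is at most $CK$.

{\it Progress in a step.} Suppose that the current level is $j$, that $j\le i<\bar J$, and that
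$$
G_j\ge4\eta,\qquad G_i\ge\tfrac{15}{16}G_j. \eqno(9)
$$
We show that the step moves $J$ beyond $i$ with probability at least $G_j/32$. Let
$$
\Gamma=\{x:\ |g_{[j]}(x)|\ge2^{-K},\ \ |g_{[i]}(x)|\ge|g_{[j]}(x)|/2\}.
$$
Outside $\Gamma$ we have $g_{[j]}^2\le\eta+4(g_{[j]}-g_{[i]})^2$. By (2) and (9),
$$
\int_\Gamma g_{[j]}^2\,d\mu\ge G_j-\eta-4(G_j-G_i)\ge G_j/2.
$$
Let $x\in\Gamma$. By Lemma 2(b), with probability at least $g_{[j]}^2(x)/8$ there is a hit with
$$
2^{-\ell-2}\le|g_{[j]}(x)|/2\le|g_{[i]}(x)|.
$$
By Lemma 1(a), the scan then gives a ``yes'' at some level $\ge i$ with probability at least $63/64$. Integration over $\Gamma$ proves the claim.

{\it Proof of (a).} Fix $u\ge4\eta$. Divide the levels with $G_j>u$ into the bands
$$
\{j:\ u(16/15)^k<G_j\le u(16/15)^{k+1}\},\qquad k=0,1,\ldots
$$
Each band is an interval of integers below $\bar J$. Condition (9) holds when $j$ is in a band and $i$ is the last element of that band. So each step made in band $k$ leaves it with probability at least $u(16/15)^k/32$. The search never returns to a band, because $J$ does not decrease.

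Consider the search without its two limits. To reach a level with $G_J\le u$, it needs on average at most $\sum_k32(15/16)^k/u=512/u$ steps. By the bound on the cost of a step, it needs on average at most $CK/u$ observations. By Markov's inequality and (4), the actual search ends with $G_J>u$ with probability at most
$$
512\,\eta/u+CK/(un)\le C\eta/u.
$$
The event $G_{\hat J}>u$ requires this in all three searches. Hence $\Pb(G_{\hat J}>u)\le(C\eta/u)^3$ for $u\ge4\eta$, which gives (a).

{\it Proof of (b).} For $i\le\bar J$ and $s\le m$ we have $16^{-m^2K}\le2^{-si}$. Condition on the past and on $x$. By (7) and Lemma 1(a), the probability that a given step produces a ``yes'' in the scan at level $i$ is at most
$$
\sum_l4^{-l}\pi_l\Big(1\{|g_{[i]}(x)|\ge2^{-l-3}\}+2^{-si}\Big)\le64\,g_{[i]}^2(x)+2^{-si}.
$$
By (3), the integral of this bound over $x$ is at most $C2^{-si}$. The event $\hat J>j$ requires such a ``yes'' at some level $i\ge j$, in one of at most $3/\eta$ steps. The union bound gives (b). $\Box$

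\vspace{3mm}
{\bf 3. Proof of Theorem 1.} Let $f\in{\cal N}_s(L)$. Meter number $j$ estimates $e_j=\int_{I_j}G(t)t^{-r-1}dt$. By (1) and (6),
$$
c_r^{-1}\big(\hat W_r-W_r(f)\big)=\Sigma-\Theta,\qquad
\Sigma=\sum_{j\le\hat J}(\hat e_j-e_j),\quad
\Theta=\int_0^{2^{-\hat J}}G(t)\,t^{-r-1}dt.
$$

{\it The remainder $\Theta$.} Put $t_*=\eta^{1/s}$. Since $s\ge1/m$, we have $t_*\ge\eta^m=2^{-\bar J}$. On $(0,t_*]$ we use (3). The interval $(t_*,2^{-\hat J}]$ is empty if $\hat J=\bar J$, and otherwise $G(t)\le G_{\hat J}$ on it. Hence $\Theta\le Ct_*^{s-r}+CG_{\hat J}\,t_*^{-r}$. Lemma 4(a) gives
$$
(\E\,\Theta^2)^{1/2}\le C\eta^{1-r/s}. \eqno(10)
$$

{\it The stochastic term $\Sigma$.} For meter number $j$ we have $\sup|v_j|\le C2^{jr}$ and $4^{-H_j}\le2^{-sj}$. Also $\E g^2(z)\le C2^{-sj}$, by (3) for $j\ge1$ and by $|g|\le1$ for $j=0$. The meters use new observations. So Lemma 3, (5) and Minkowski's inequality give
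$$
\big(\E[\Sigma^2\mid\hat J]\big)^{1/2}\le
Cn^{-1/2}\sum_{j\le\hat J}\omega_j\sqrt{j+1}\ 2^{j(r-s/2)}. \eqno(11)
$$
If $s>2r$, the sum is bounded, because $\omega_j\le j+1$. If $s=2r$, it is at most $CK^{5/2}$. In both cases the right side of (10) is of smaller order than the claimed bound.

Let $s<2r$. Now use $\omega_j\le\hat J-j+1$, $j+1\le CK$ and $K/n\le\eta$. With $Z=\eta\,2^{s\hat J}$, inequality (11) gives
$$
\E\,\Sigma^2\le C\eta\ \E\,2^{\hat J(2r-s)}=C\eta^{2(1-r/s)}\ \E\,Z^{(2r-s)/s}.
$$
By Lemma 4(b), $\Pb(Z>u)\le C/u$ for $u\ge1$. Since $r<s$, the exponent $(2r-s)/s$ is less than one, so the last expectation is bounded. Together with (10) and (4), this completes the proof. $\Box$

\vspace{3mm}
{\bf 4. Proof of the upper bound in Theorem 3.} By Lemma 1(b), a probe with a given $\Lambda$ never needs more than $CH4^\Lambda$ readings, including those for $U$. We order all these readings as soon as $(z,\Lambda)$ has been drawn. Their points do not depend on the data.

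Since $\E\,4^\Lambda\le H+1$, the mean number of ordered readings is at most $C_2H^2$, with an absolute constant $C_2$. Replace $C_1H$ by $C_2H^2$ in the meter. The decision to abort a series is now made from the variables $\Lambda$ alone, and the proof of Lemma 3 is unchanged.

Choose $m\ge s$ and omit the search. In place of $\hat J$ take the least $J$ with $2^{-sJ}\le\log^2n/n$, and replace $C_1H_j$ by $C_2H_j^2$ in (5). This is a randomized design. By (3) and Lemma 3, its error is at most
$$
C2^{-J(s-r)}+Cn^{-1/2}\sum_{j\le J}\omega_j\,(j+1)\,2^{j(r-s/2)}.
$$
This is $O((\log^2n/n)^{1-r/s})$ for $s<2r$, and $O(n^{-1/2})$ for $s>2r$. $\Box$

\vspace{3mm}
{\bf 5. Preparation for the lower bounds.} From now on (E) holds and the noise is Gaussian. Fix a closed cube inside $D$ and a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. For small $h$, place $N\asymp h^{-d}$ disjoint cubes of side $h$ in the closed cube. Let $\psi_i$ be the translate of $\psi(\cdot/h)$ supported in cube $i$. For $\theta\in{\mathbb R}^N$ put
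$$
f_\theta=\sum_i\theta_i\psi_i,\qquad Q(\theta)=N^{-1}\sum_i\theta_i^2.
$$

{\bf Lemma 5.} {\it For every fixed $u\ge0$, $W_u(f_\theta)\asymp h^{-2u}Q(\theta)$, uniformly in $\theta$ and in small $h$.}

\vspace{2mm}
{\bf Proof.} For $\theta\ne0$ put $F(u)=\log\big(h^{2u}W_u(f_\theta)/Q(\theta)\big)$. By H\"older's inequality, $F$ is convex.

For an integer $k\ge0$, the functions $A^k\psi_i$ have disjoint supports and are bounded by $C_kh^{-2k}$. Since $W_{2k}(f)=\|A^kf\|^2$, the function $F$ is bounded above at each even integer. By convexity it is bounded above on every bounded interval.

By ellipticity, $W_1(f_\theta)=\int\langle{\bf a}\nabla f_\theta,\nabla f_\theta\rangle\,p\,dx\ge ch^{-2}Q(\theta)$. So $F(1)$ is bounded below. For any $u$, the point $1$ is a convex combination of $u$ and one of the points $0,2$, with positive weight on $u$. Convexity then bounds $F(u)$ from below. $\Box$

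\vspace{2mm}
We make two standard reductions. First, we may let the observer choose an index $i$ at each step and see $\theta_i+\sigma\epsilon$. Indeed, an observation at a point $x$ of cube $i$ can be simulated as
$$
\psi_i(x)(\theta_i+\sigma\epsilon)+\sigma\sqrt{1-\psi_i^2(x)}\ \epsilon',
$$
with an independent standard normal $\epsilon'$. An observation outside the cubes is pure noise. Let $\tau_i$ be the number of times that index $i$ is chosen, so that $\sum_i\tau_i\le n$.

Second, put $\zeta=c_1h^{2s}$, where $c_1$ is a small constant. By Lemma 5, if $\max_i|\theta_i|\le1$ and $\zeta/2\le Q(\theta)\le2\zeta$, then
$$
f_\theta\in{\cal S}_s^0(L),\qquad W_r(f_\theta)\ge c\,\zeta^{1-r/s}. \eqno(12)
$$
Let $\Pb_0$ be the joint law of the randomization and the data when $\theta=0$. Suppose that some prior satisfies (12) with probability at least $7/8$, and that the corresponding mixture is within total variation $1/4$ of $\Pb_0$. Compare an arbitrary estimator with half of the lower bound in (12). The two error probabilities of this test have sum at least $3/4$. Hence the maximal root mean square error over ${\cal S}^0_s(L)$ is at least $c\,\zeta^{1-r/s}$. The prior is allowed to depend on the design.

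\vspace{3mm}
{\bf 6. Proof of Theorem 2 and of the lower bound in Theorem 3.} For the term $n^{-1/2}$, take a nonzero $f_0\in{\cal S}^0_s(L)$ and compare it with $(1-\sigma/(2\sqrt n))f_0$. For every sequential design the Kullback divergence is at most $1/8$. The two energies differ by at least $cn^{-1/2}$. The two-point bound gives this term.

For the other term, put $\zeta=c_2\log n/n$ in the sequential case and $\zeta=c_2\log^2n/n$ in the randomized case. This determines $h$ and $N$. Put $H=\lfloor c_3\log n\rfloor$. For $l=H+1,\ldots,2H$ define
$$
q_l=4^{-l},\qquad b_l=2^l\sqrt\zeta/\sigma,\qquad\mbox{so that}\quad q_lb_l^2=\zeta/\sigma^2. \eqno(13)
$$
Under prior number $l$, the $\theta_i$ are independent. Each equals $\sigma b_l$ with probability $q_l$, and zero otherwise.

Choose $c_3=c_3(s,d)$ so small that $\max_l\sigma b_l\le1$ for large $n$ and $\min_lq_lN\to\infty$. By Chebyshev's inequality, (12) then holds with prior probability tending to one, uniformly in $l$.

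Let $\Pb_l$ be the mixture, and put ${\cal K}_l=\E_0\log(d\Pb_0/d\Pb_l)$. By Pinsker's inequality, it suffices to find, for each design, one $l$ with ${\cal K}_l\le1/8$.

Under $\Pb_0$, represent the successive observations of index $i$, divided by $\sigma$, as the unit increments of a Brownian motion $B_i$. These motions are independent. Then $\tau_i$ is a bounded stopping time for the filtration generated by $B_i$ and, from time zero, by the other motions and the randomization. Put
$$
R_{il}(t)=\exp\big(b_lB_i(t)-b_l^2t/2\big),\qquad R_{il}=R_{il}(\tau_i).
$$
For every sequential design,
$$
\frac{d\Pb_l}{d\Pb_0}=\prod_i\big(1+q_l(R_{il}-1)\big).
$$
Optional stopping gives
$$
\E_0R_{il}=1,\qquad \E_0(R_{il}-1-\log R_{il})=b_l^2\,\E_0\tau_i/2. \eqno(14)
$$
Since $y-\log(1+y)\le\min(y^2,|y|)$ for $y\ge-1/2$, we obtain
$$
{\cal K}_l\le\sum_i\E_0\min\big\{q_l^2(R_{il}-1)^2,\ q_l|R_{il}-1|\big\}. \eqno(15)
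$$

{\it Sequential designs.} Fix a nonzero convex $C^2$ function $\phi$ on $[0,\infty)$ that vanishes on $[0,{\rm e}]$ and is affine on $[{\rm e}^2,\infty)$. For $R\ge{\rm e}^2$ we have $|R-1|\le C\phi(R)$. For $0<R\le{\rm e}^2$ we have $(R-1)^2\le C(R-1-\log R)$. By (14) and (15),
$$
{\cal K}_l\le C\sum_i\big(q_l\,\E_0\phi(R_{il})+q_l^2b_l^2\,\E_0\tau_i\big). \eqno(16)
$$
Now $\phi(1)=0$, $\phi'$ is bounded, and $\phi''$ vanishes outside $[{\rm e},{\rm e}^2]$. So It\^o's formula gives
$$
\E_0\phi(R_{il})\le Cb_l^2\ \E_0\int_0^{\tau_i}1\{1\le\log R_{il}(t)\le2\}\,dt. \eqno(17)
$$

The main observation is that {\it at any time $t>0$, the indicator in (17) is nonzero for at most five values of $l$.} To see this, let $b>0$ and $1\le bB-b^2t/2\le2$. Then $B>0$ and $b<2B/t$. If $b\le B/t$, then $bB/2\le bB-b^2t/2\le bB$, so that $1\le bB\le4$. In all cases
$$
b\in[B/t,\ 2B/t]\cup[1/B,\ 4/B].
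$$
This set contains at most five terms of a geometric progression with ratio $2$.

Insert (17) into (16), use (13), and sum over $l$. Since $\sum_lq_l\le1$,
$$
\sum_l{\cal K}_l\le C\zeta\sigma^{-2}\sum_i\E_0\tau_i\le Cn\zeta.
$$
Hence some $l$ has ${\cal K}_l\le Cn\zeta/H$. This is at most $1/8$ if $c_2$ is small. Theorem 2 is proved.

\vspace{2mm}
{\it Randomized designs.} Now the $\tau_i$ are independent of the Brownian motions, and we condition on them. Fix $i$, and split the values of $l$ in (15) into two groups.

If $b_l^2\tau_i\le H$, we use
$$
\E_0(R_{il}-1)^2=\exp(b_l^2\tau_i)-1\le b_l^2\tau_i\,{\rm e}^H.
$$
By (13), these $l$ contribute at most $\zeta\sigma^{-2}\tau_i\,{\rm e}^H\sum_lq_l\le\zeta\sigma^{-2}\tau_i({\rm e}/4)^H\le C\zeta\tau_i/H$.

If $b_l^2\tau_i>H$, we use $\E_0|R_{il}-1|\le2$. Here $q_l=\zeta/(\sigma b_l)^2<\zeta\sigma^{-2}\tau_i/H$, and the $q_l$ decrease geometrically. So these $l$ also contribute at most $C\zeta\tau_i/H$.

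Thus $\sum_l{\cal K}_l\le Cn\zeta/H$, and some $l$ has ${\cal K}_l\le Cn\zeta/H^2$. This is at most $1/8$ if $c_2$ is small. Theorem 3 is proved. $\Box$

\vspace{3mm}
{\bf 7. Proof of Proposition 4.} For a fixed design, at least $N/2$ indices have $\tau_i\le2n/N$. On these indices let $\theta_i=\pm\sqrt\zeta$ with independent fair signs, and put $\theta_i=0$ on the others. Then (12) holds surely. The $\chi^2$ divergence of the mixture from $\Pb_0$ satisfies
$$
1+\chi^2=\prod_{i:\ \tau_i\le2n/N}\cosh(\zeta\tau_i/\sigma^2)
\le\exp\Big(\frac{\zeta^2n^2}{\sigma^4N}\Big)\le\exp\big(Cn^2h^{4s+d}\big).
$$
For $h=cn^{-2/(4s+d)}$ with small $c$, the total variation distance is at most $1/4$. It remains to note that $\zeta^{1-r/s}\asymp h^{2(s-r)}$. $\Box$

\section{Concluding remarks, applications}

{\bf 1. The logarithm is not a two-point effect.} Let $s<2r$ and $f,f'\in{\cal N}_s(L)$, and put $\delta=\|f-f'\|$. By (3), the functions $G$ of these two signals differ by at most $C\min(t^s,\delta t^{s/2})$. Then (1) gives
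$$
|W_r(f)-W_r(f')|\le C\delta^{2(1-r/s)}.
$$
So the modulus of continuity of the energy at $\delta=n^{-1/2}$, in $L_2$ or in the uniform norm, is $O(n^{-(1-r/s)})$. By Theorem 2, the minimax risk is of strictly larger order.

\vspace{2mm}
{\bf 2. Boundedness cannot simply be dropped.} Take $4n\le N\le Cn$ in Lemma 5. Under $f=0$, some cube is visited with probability at most $1/4$. A single bump in that cube with $Q(\theta)=c_1h^{2s}$ has $W_s\le L^2$ and $W_r\asymp n^{-2(s-r)/d}$. It changes the law of the data by at most $1/4$ in total variation. Hence, without the bound on $\sup|f|$, Theorem 1 fails for $s<\min(2r,d/2)$.

\vspace{2mm}
{\bf 3. Diagnostics.} Lemma 3 allows any bounded weight of the label. So the proof of Theorem 1 applies, with the same data, to
$$
c_r\int_0^\infty\!\!\int_X v(t,x)\,g_t^2(x)\,\mu(dx)\,t^{-r-1}dt
$$
for each measurable $v$ with $|v|\le1$. These functionals measure the energy in a chosen window and range of scales, for instance near an end point of the interval. The design requires a signal that can be measured repeatedly at chosen positions, such as a stable periodic signal or the output of a simulation.

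\vspace{2mm}
{\bf 4. Many variables.} For the Ornstein--Uhlenbeck semigroup on ${\mathbb R}^d$, $W_1(f)$ is the Gaussian mean of $|\nabla f|^2$. Theorem 1 estimates it at the rate $n^{-1/2}$ on ${\cal N}_s(L)$ for every $s>2$, with a constant independent of $d$. The procedure only draws from $\mu$ and $P_t$. It computes no eigenfunction and no estimate of $f$.

\vspace{2mm}
{\bf 5. Open questions.} We have not found the exact power of the logarithm at $s=2r$. We also do not know whether the rate of Theorem 3 can be attained without feedback when $s$ is unknown.

\end{document}
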